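\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lg}{\mathsf{L}}
\newcommand{\Normal}{\mathcal{N}(0,1)}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Id}{\operatorname{Id}}

\begin{document}

\title[A short proof of the quantitative De Jong theorem]{A short proof of the
quantitative De Jong theorem for conditionally independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the fourth moment theorem of Decreusefond and Vuong. It
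bounds the Wasserstein distance to the normal law of a normalized degenerate
U-statistic of conditionally independent random variables, under a
hypercontractivity condition on its components. The proof uses one Taylor formula
and one elementary $L^4$ inequality, and no combinatorics. We keep the constant in
front of the fourth cumulant, drop the eigenfunction assumption and make the
remainder explicit. The remainder involves the hypercontractivity constant. This
dependence is omitted from the original statement, and we show that it is
unavoidable. For finitely many variables with components in $L^4$, we also obtain a
bound without hypercontractivity, in terms of conditional influences, and a bound
for finite sums of chaoses.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A fourth moment theorem says that, within some class of normalized random variables,
the distance to the normal law is governed by the fourth cumulant. For degenerate
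U-statistics of independent random variables, this was discovered by de Jong, with
the proviso that no single variable has a large influence on the variance. He first
assumed a hypercontractivity condition \cite{dJ89} and later removed it \cite{dJ90}.
D\"obler and Peccati \cite{DP} found the corresponding bound in Wasserstein distance.
D\"obler extended it to the Kolmogorov distance \cite{D23} and to infinitely many
variables \cite{D26}.

Decreusefond and Vuong \cite{DV} carried the Malliavin calculus of \cite{DH} over to
random variables which are independent given a latent variable $Z$. Their fourth
moment theorem \cite[Theorem 4.13]{DV} concerns a degenerate U-statistic
$F=\sum_{|I|=p}W_I$ in $L^4$, with unit variance and maximal influence $\rho$, whose
components satisfy $\E[W_I^4]\le\gamma\,\E[W_I^2]^2$ for some finite $\gamma$. Under
a further assumption (EGF) on the chaos expansion of $F^2$, it reads
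\begin{equation}\label{eq:DV}
d_W(F,\Normal)\le\sqrt{\frac{2}{3\pi}}\,\sqrt{|\E[F^4]-3|}+\tilde C\,\rho .
\end{equation}
We prove \eqref{eq:DV} without (EGF) and with $\tilde C=3\cdot4^p\sqrt\gamma$. In
\cite{DV}, the constant $\tilde C$ is said to depend on $p$ alone, although $\gamma$
enters it through the proof of Lemma 4.12 there. The statement has to be read with
$\gamma$ fixed: Example~\ref{ex:gamma} shows that it is false otherwise, and that the
order $\sqrt\gamma$ is optimal.

In \cite{DP,D23,DV}, the influence appears through a combinatorial estimate on sums
over quadruples of index sets \cite[Proposition 2.9]{DP}, which goes back to de Jong
and requires sorting the quadruples by their pattern of intersections. The proof in
\cite{DV} invokes a conditional extension of this estimate. It also goes through two
approximate chain rules and an integration by parts formula for quadratic polynomials
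of $F$.

Our main observation is that the quadruples need never be written down. The quantity
to be controlled is the $L^4$ norm of the gradient $D_aF=\sum_{I\ni a}W_I$. An
inequality between two real numbers, applied one coordinate at a time, bounds it by
the $L^4$ norms of the $W_I$ (Lemma~\ref{lem:L4}). The rest of the argument is a
single Taylor formula for the generator, applied to $x^2$, to $x^4$ and to a
primitive of the solution of Stein's equation (Proposition~\ref{prop:remainder}).
Neither step is affected by the presence of $Z$. The only result we quote is the
classical bound on that solution.

The tools themselves have a history. Lemma~\ref{lem:L4} follows the induction behind
Bonami's inequality \cite{Bonami}. Its one-coordinate step is a weaker form of an
inequality found in Rio \cite{Rio}, and $L^q$ estimates of this kind for Hoeffding
components go back to Bourgain \cite{Bourgain}. In Proposition~\ref{prop:remainder},
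the spectral inequality is the idea of Azmoodeh, Campese and Poly \cite{ACP}, used in
discrete settings in \cite{DK,DV}. The identities obtained from $x^2$ and $x^4$
correspond to Lemmas 2.7 and 2.2 of \cite{DP}, and together they give back
\cite[Proposition 4.11]{DV}. Expanding a primitive of Stein's solution is a device of
R\"ollin \cite{Rollin}.

Section~\ref{sec:structure} sets up the notation, and Section~\ref{sec:normal}
contains the whole proof of \eqref{eq:DV}. Section~\ref{sec:ext}, which that proof
does not use, gives two complements for finitely many variables. The first removes
hypercontractivity, at the price of a larger leading constant and of conditional
influences. It yields the bound of \cite{DP} with an explicit constant, again without
the combinatorial estimate. The second is a corrected form of the bound for sums of
chaoses in \cite[Theorem 4.15]{DV}. We do not revisit the applications to hypergraphs
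in \cite{DV}.

\section{Discrete Malliavin structure}\label{sec:structure}

\subsection{Preliminaries}

The index set $A$ is finite or denumerable. The random variables $Z$ and $X_a$,
$a\in A$, take values in Polish spaces, and the coordinates of $X=(X_a)_{a\in A}$ are
independent given $Z$. A functional is a real random variable of the form $G=G(X,Z)$,
and $\|G\|_q$ is its norm in $L^q$. For $I\subset A$ and $a\in A$, we set
\[
\G_I=\sigma(Z,\,X_b,\,b\in I),\qquad
\E_aG=\E[G\mid\G_{A\setminus\{a\}}],\qquad D_aG=G-\E_aG .
\]
Let $X'$ be such that, given $Z$, the sequences $X$ and $X'$ are independent with the
same law. We write $G^a$ for the value of $G$ when $X_a$ is replaced by $X'_a$. The
pair $(G,G^a)$ is exchangeable. The operator $\E_a$ integrates the $a$-th coordinate
against the law of $X_a$ given $Z$, so that $\E_aG=\E[G^a\mid X,Z]$.

\begin{definition}[Degenerate U-statistic]\label{def:U}
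For a finite nonempty $I\subset A$, a \emph{component} indexed by $I$ is a
square-integrable, $\G_I$-measurable functional $W_I$ such that $\E_aW_I=0$ for all
$a\in I$. For $p\ge1$, the space $\mathfrak C_p$ of degenerate U-statistics of order
$p$ consists of the sums of components $F=\sum_{|I|=p}W_I$ which converge in $L^2$.
The influences and the maximal influence of $F$ are defined by
\[
\rho_a^2=\sum_{I\ni a}\E[W_I^2],\qquad \rho=\sup_{a\in A}\rho_a .
\]
\end{definition}

Given $Z$, components are centered, and those with distinct indices are orthogonal.
In particular $\sum_a\rho_a^2=p\,\E[F^2]$. We also have
$\E[F\mid\G_B]=\sum_{I\subset B}W_I$ for $B\subset A$. Hence $W_I=\E[F\mid\G_I]$
belongs to $L^4$ whenever $F$ does.

The distance $d_W(F,\Normal)$ is the supremum of $|\E[h(F)]-\E[h(N)]|$ over the
$1$-Lipschitz functions $h$, where $N$ is standard normal. We use Stein's method in
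the following classical form \cite[Lemma 2.4]{CGS}.

\begin{lemma}[Stein's bound]\label{lem:stein}
Let $\mathcal H$ be the set of $f\in C^1(\R)$ such that $|f'|\le\sqrt{2/\pi}$ and
$f'$ is $2$-Lipschitz. For every $F\in L^2$,
\[
d_W(F,\Normal)\le\sup_{f\in\mathcal H}\bigl|\E[f'(F)-Ff(F)]\bigr| .
\]
\end{lemma}

\subsection{Chaos decomposition}

From now on $A$ is finite, except in Theorem~\ref{thm:main}. By Fubini's theorem, the
$\E_a$ are commuting orthogonal projections on the space of square-integrable
functionals. Expanding $\prod_a(D_a+\E_a)$ therefore splits the identity into
mutually orthogonal projections:
\[
\Id=\sum_{M\subset A}\Pi_M,\qquad \Pi_M=\prod_{a\in M}D_a\prod_{a\notin M}\E_a .
\]
If $G$ is $\G_B$-measurable, then $\Pi_MG=0$ unless $M\subset B$. A component $W_I$
lies in the range of $\Pi_I$. The Ornstein--Uhlenbeck operator $\Lg=-\sum_aD_a$
satisfies
\begin{equation}\label{eq:L}
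\Lg G=\sum_{a\in A}\E[G^a-G\mid X,Z]=-\sum_{M\subset A}|M|\,\Pi_MG,
\qquad \E[\Lg G]=0 .
\end{equation}
For $F\in\mathfrak C_p$, we have $D_aF=\sum_{I\ni a}W_I$ and $\Lg F=-pF$.

\section{Normal approximation of degenerate U-statistics}\label{sec:normal}

\subsection{Fourth moment bound with remainder}

For $F\in\mathfrak C_p\cap L^4$ with $\E[F^2]=1$, we write $\Delta_a=F^a-F$ and
\[
\kappa=\E[F^4]-3,\qquad
S=\frac1{2p}\sum_{a\in A}\E[\Delta_a^2\mid X,Z],\qquad
T=\frac1p\sum_{a\in A}\E[\Delta_a^4].
\]
Thus $pS$ is the carr\'e du champ of $F$.

\begin{proposition}\label{prop:remainder}
For $F\in\mathfrak C_p\cap L^4$ with $\E[F^2]=1$,
\[
d_W(F,\Normal)\le\sqrt{\frac2\pi}\,\sqrt{\frac\kappa3+\frac T{12}}
+\frac{\sqrt{2T}}3 .
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:remainder}]
Let $g\in C^2(\R)$ have a second derivative of at most quadratic growth, and let
\[
r_a=g(F^a)-g(F)-g'(F)\Delta_a-\tfrac12g''(F)\Delta_a^2 .
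\]
Since $\sum_a\E[\Delta_a\mid X,Z]=\Lg F=-pF$, formula \eqref{eq:L} gives
\begin{equation}\label{eq:taylor}
\frac1p\,\Lg\bigl(g(F)\bigr)=g''(F)\,S-Fg'(F)+\frac1p\sum_{a\in A}\E[r_a\mid X,Z].
\end{equation}
All the terms are integrable and the left-hand side is centered. We make three
choices of $g$.

\emph{First, $g(x)=x^2$.} Then $r_a=0$, so that $S=F^2+\frac1{2p}\Lg(F^2)$ and
$\E[S]=1$. With $H=F^2-1$, this reads
\[
S-1=\sum_M\lambda_M\,\Pi_MH,\qquad\lambda_M=1-\frac{|M|}{2p}.
\]
Each product $W_IW_J$ is $\G_{I\cup J}$-measurable. Hence only the sets with
$|M|\le2p$ contribute, and for those $0\le\lambda_M\le1$. By orthogonality,
\begin{equation}\label{eq:spectral}
\|S-1\|_2^2=\sum_M\lambda_M^2\|\Pi_MH\|_2^2
\le\sum_M\lambda_M\|\Pi_MH\|_2^2=\E[H(S-1)] .
\end{equation}

\emph{Second, $g(x)=x^4$.} Then
$r_a=4F\Delta_a^3+\Delta_a^4=2(F+F^a)\Delta_a^3-\Delta_a^4$. The term
$(F+F^a)\Delta_a^3$ changes sign when $F$ and $F^a$ are exchanged, so it is centered.
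Taking expectations in \eqref{eq:taylor} gives $12\,\E[F^2S]=4\,\E[F^4]+T$, that is,
\begin{equation}\label{eq:quartic}
\E[H(S-1)]=\E[F^2S]-1=\frac\kappa3+\frac T{12}.
\end{equation}

\emph{Third, $g'=f\in\mathcal H$.} Then $g''$ is $2$-Lipschitz, so that
$|r_a|\le|\Delta_a|^3/3$. Taking expectations in \eqref{eq:taylor} once more,
\begin{align*}
\bigl|\E[f'(F)-Ff(F)]\bigr|
&\le\bigl|\E[f'(F)(1-S)]\bigr|+\frac1{3p}\sum_{a\in A}\E[|\Delta_a|^3]\\
&\le\sqrt{\frac2\pi}\,\|S-1\|_2+\frac{\sqrt{2T}}3 ,
\end{align*}
by the Cauchy--Schwarz inequality and $\frac1p\sum_a\E[\Delta_a^2]=2\,\E[S]=2$. We
conclude by \eqref{eq:spectral}, \eqref{eq:quartic} and Lemma~\ref{lem:stein}.
\end{proof}

The assumption (EGF) of \cite{DV} states that $F^2$ has no chaos of order above $2p$.
As we saw in the first step, it always holds.

\subsection{Hypercontractivity}

The next lemma takes the place of the combinatorial estimate.

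\begin{lemma}[$L^4$ inequality]\label{lem:L4}
For every functional $G\in L^4$,
\[
\|G\|_4^2\le\sum_{M\subset A}4^{|M|}\,\|\Pi_MG\|_4^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:L4}]
For real numbers $u$ and $v$,
\[
(u+v)^4-4u^3v\le(u^2+4v^2)^2 ,
\]
the difference being $2v^2(u-v)^2+13v^4$. Take $u=\E_aG$ and $v=D_aG$. Then
$\E[u^3v]=\E[u^3\,\E_av]=0$, whence
\[
\|G\|_4^2\le\|u^2+4v^2\|_2\le\|\E_aG\|_4^2+4\,\|D_aG\|_4^2 .
\]
Apply this inequality to both terms on the right with a second index, and continue
until every index of $A$ has been used once.
\end{proof}

\subsection{Quantitative De Jong theorem}

\begin{theorem}[Quantitative De Jong theorem]\label{thm:main}
Let $A$ be finite or denumerable, and let $F=\sum_{|I|=p}W_I\in\mathfrak C_p\cap L^4$
with $\E[F^2]=1$. Assume that, for some finite $\gamma$,
\begin{equation}\label{eq:HC}
\E[W_I^4]\le\gamma\,\E[W_I^2]^2\quad\text{for all }I. \tag{HC}
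\end{equation}
Then
\[
d_W(F,\Normal)\le\sqrt{\frac2{3\pi}}\,\sqrt{|\E[F^4]-3|}
+3\cdot4^p\sqrt\gamma\;\rho .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A$ be finite. We have $\Delta_a=(D_aF)^a-D_aF$, and both terms have the same
law. By Lemma~\ref{lem:L4} and \eqref{eq:HC},
\[
\|\Delta_a\|_4^2\le4\,\|D_aF\|_4^2\le4^{p+1}\sum_{I\ni a}\|W_I\|_4^2
\le4^{p+1}\sqrt\gamma\,\rho_a^2 .
\]
As $\sum_a\rho_a^4\le p\rho^2$, this yields $\sqrt T\le4^{p+1}\sqrt\gamma\,\rho$. On
the other hand, Proposition~\ref{prop:remainder} gives
\[
d_W(F,\Normal)\le\sqrt{\frac2{3\pi}}\sqrt{|\kappa|}
+\Bigl(\frac1{\sqrt{6\pi}}+\frac{\sqrt2}3\Bigr)\sqrt T ,
\]
and the number in parentheses is less than $3/4$.

If $A$ is denumerable, let finite sets $A_n$ increase to $A$. The martingale
$F_n=\E[F\mid\G_{A_n}]=\sum_{I\subset A_n}W_I$ converges to $F$ in $L^4$. For large
$n$, the statistic $F_n/\|F_n\|_2$ satisfies \eqref{eq:HC} with the same $\gamma$,
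and its maximal influence is at most $\rho/\|F_n\|_2$. The bound for it passes to the
limit.
\end{proof}

\begin{example}[The factor $\sqrt\gamma$ is necessary]\label{ex:gamma}
Let $A$ be the disjoint union of $n$ sets $I_1,\dots,I_n$ of size $p$, and let $Z$ be
uniform on $\{1,\dots,n\}$. Let the $\xi_a$ be symmetric, independent of each other
and of $Z$, with $|\xi_a|=3^{1/(2p)}$ with probability $3^{-1/p}$ and $\xi_a=0$
otherwise. Set
\[
X_a=\xi_a\mathbf 1_{\{Z=k\}}\ \text{ for }a\in I_k,\qquad
F=\sum_{k=1}^n\prod_{a\in I_k}X_a\in\mathfrak C_p .
\]
Then $|F|=\sqrt3$ with probability $1/3$, and $F=0$ otherwise. Hence $\E[F^2]=1$ and
$\E[F^4]=3$, while the test function $|x|$ gives
\[
d_W(F,\Normal)\ge\sqrt{2/\pi}-1/\sqrt3>1/5 .
\]
Here $\rho^2=1/n$, and \eqref{eq:HC} holds with $\gamma=3n$. So \eqref{eq:DV} forces
$\tilde C\ge\frac15\sqrt{\gamma/3}$. In particular, for every $p$, it fails with a
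constant depending on $p$ alone.
\end{example}

\section{Further bounds for U-statistics}\label{sec:ext}

\subsection{Conditional influences}

In Example~\ref{ex:gamma}, the influences are small on average but not given $Z$. If
they are measured conditionally, \eqref{eq:HC} becomes unnecessary. For
$F\in\mathfrak C_p\cap L^4$ with $\E[F^2]=1$, define
\[
s_I=\E[W_I^2\mid Z]^{1/2},\qquad
\bar\rho^{\,2}=\frac1p\sum_{a\in A}\E\Bigl[\Bigl(\sum_{I\ni a}s_I^2\Bigr)^2\Bigr],
\qquad \beta=p\binom{2p}p\,\bar\rho^{\,2}.
\]
When $Z$ is constant, $\bar\rho\le\rho$.

We need a lower bound on the top chaos of $F^2$. Completing a square for this purpose
is an idea of de Jong \cite{dJ90}, also used in \cite{DP}. The simplification here is
that the added terms are controlled by $2xy\le x^2+y^2$ alone.

\begin{lemma}[Top chaos of the square]\label{lem:top}
For $F\in\mathfrak C_p\cap L^4$ with $\E[F^2]=1$, the functional
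$Q=\sum_{|M|=2p}\Pi_M(F^2)$ satisfies $\E[Q^2]\ge2-\beta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
Let $\eta=\sum_{I\cap J\ne\emptyset}\E[s_I^2s_J^2]$, so that
$\eta\le p\bar\rho^{\,2}$. If $I$ and $J$ are disjoint, $W_IW_J$ is a component
indexed by $I\cup J$. Otherwise $|I\cup J|<2p$. Hence
$Q=\sum_{I\cap J=\emptyset}W_IW_J$, and $\E[Q^2]$ is the sum of $\E[W_IW_JW_KW_L]$
over the quadruples with $I\sqcup J=K\sqcup L$. Denoting unions by juxtaposition,
each of them is uniquely of the form
\[
(I,J,K,L)=(BU,\,CV,\,BV,\,CU),
\]
with $B,C,U,V$ pairwise disjoint, $|B|=|C|=r$ and $|U|=|V|=p-r$. Let $q_r$ be the
contribution of a given $r\in\{0,\dots,p\}$. By conditional independence and Jensen's
inequality,
\[
q_0=q_p=\sum_{I\cap J=\emptyset}\E[s_I^2s_J^2]
=\E\bigl[\E[F^2\mid Z]^2\bigr]-\eta\ge1-\eta .
\]

Let $0<r<p$ and fix $B$ and $C$. For each $U$ of size $p-r$ disjoint from $BC$, set
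$Y_U=\E[W_{BU}W_{CU}\mid\G_{BC}]$. If $U\cap V=\emptyset$, conditional independence
gives $\E[W_IW_JW_KW_L]=\E[Y_UY_V]$. Moreover,
\[
Y_U^2\le\E[W_{BU}^2\mid\G_B]\;\E[W_{CU}^2\mid\G_C],
\]
and the two factors are independent given $Z$. Thus
$\E[Y_U^2\mid Z]\le s_{BU}^2s_{CU}^2$ and, for all $U$ and $V$,
\[
\E[Y_UY_V\mid Z]\le s_{BU}s_{CU}s_{BV}s_{CV}
\le\tfrac12\bigl(s_{BU}^2s_{CV}^2+s_{BV}^2s_{CU}^2\bigr).
\]
Since $(\sum_UY_U)^2\ge0$, it follows that
\[
\sum_{U\cap V=\emptyset}\E[Y_UY_V]\ge-\sum_{U\cap V\ne\emptyset}\E[Y_UY_V]
\ge-\sum_{U\cap V\ne\emptyset}\E[s_{BU}^2s_{CV}^2].
\]
Now sum over $B$ and $C$. In the last sum the sets $BU$ and $CV$ intersect, and a
given pair of sets arises as $(BU,CV)$ at most $\binom pr^2$ times. Hence
$q_r\ge-\binom pr^2\eta$, and $\sum_r\binom pr^2=\binom{2p}p$ gives the claim.
\end{proof}

\begin{theorem}[De Jong theorem without hypercontractivity]\label{thm:noHC}
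Let $A$ be finite and $F\in\mathfrak C_p\cap L^4$ with $\E[F^2]=1$. Then
\begin{multline*}
d_W(F,\Normal)\le\Bigl(\sqrt{\frac2\pi}+\frac43\Bigr)\sqrt{|\E[F^4]-3|}\\
+\Bigl(\sqrt{\frac2\pi}+\frac{2\sqrt2}{\sqrt3}\Bigr)\sqrt{p\binom{2p}p}\;\bar\rho .
\end{multline*}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:noHC}]
We have $\lambda_M=0$ for $|M|=2p$, and $\|H\|_2^2=\kappa+2$. By
\eqref{eq:spectral}, \eqref{eq:quartic} and Lemma~\ref{lem:top},
\[
\frac\kappa3+\frac T{12}=\sum_M\lambda_M\|\Pi_MH\|_2^2
\le\|H\|_2^2-\|Q\|_2^2\le\kappa+\beta .
\]
In particular $T\le8\kappa+12\beta$. Insert both bounds in
Proposition~\ref{prop:remainder}.
\end{proof}

For constant $Z$, this gives \cite[Theorem 1.3]{DP}, with the value $p\binom{2p}p$
for the combinatorial constant $\kappa_p$ of that paper.

\subsection{Finite sums of chaoses}

A quadruple $(I,J,K,L)$ of nonempty sets is \emph{connected} if joining those of its
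entries which intersect produces a connected graph. The bound below uses the
leave-out argument for dissociated sums (compare \cite{BKR}), written with the
gradient as in \cite{DH}.

\begin{theorem}[Bound by connected quadruples]\label{thm:sums}
Let $A$ be finite and let $F=\sum_{1\le|I|\le m}W_I$ be a sum of components in $L^4$,
with $\E[F^2]=1$. Set
\[
\Sigma=\sum_{(I,J,K,L)\text{ \textup{connected}}}\bigl|\E[W_IW_JW_KW_L]\bigr| .
\]
Then
\[
d_W(F,\Normal)\le\sqrt{\frac2\pi}\;\bigl\|\E[F^2\mid Z]-1\bigr\|_1
+\Bigl(\sqrt{\frac2\pi}+\sqrt m\Bigr)\sqrt\Sigma .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sums}]
Let $G_a=\sum_{I\ni a}W_I/|I|$, so that $F=\sum_aG_a$ and $\E_aG_a=0$. Let
\[
R=\sum_{a\in A}G_a\,D_aF=\sum_{I,J}c_{IJ}W_IW_J,\qquad
c_{IJ}=\frac{|I\cap J|}{|I|}\in[0,1].
\]
For $f\in\mathcal H$, we have $\E[Ff(F)]=\sum_a\E[G_a(f(F)-f(F-D_aF))]$. By Taylor's
formula,
\[
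\bigl|\E[f'(F)-Ff(F)]\bigr|\le\sqrt{\frac2\pi}\,\|R-1\|_1
+\sum_{a\in A}\E\bigl[|G_a|(D_aF)^2\bigr].
\]
The last sum is at most $\sqrt{m\Sigma}$ by the Cauchy--Schwarz inequality, because
$\sum_a\E[G_a^2]\le1$ and
\[
\sum_{a\in A}\E[(D_aF)^4]
=\sum_{I,J,K,L}|I\cap J\cap K\cap L|\;\E[W_IW_JW_KW_L]\le m\Sigma .
\]
Next, $\E[R\mid Z]=\E[F^2\mid Z]$, so that
\[
\bigl\|R-\E[F^2\mid Z]\bigr\|_2^2
=\sum_{I,J,K,L}c_{IJ}\,c_{KL}\,\E\bigl[\cov(W_IW_J,W_KW_L\mid Z)\bigr].
\]
A term vanishes unless $I$ meets $J$, $K$ meets $L$ and $I\cup J$ meets $K\cup L$, in
which case the quadruple is connected. Since $\E[W_IW_J\mid Z]\ge0$ for all $I$ and
$J$, each term is at most $|\E[W_IW_JW_KW_L]|$. The sum is thus at most $\Sigma$. The
triangle inequality and Lemma~\ref{lem:stein} finish the proof.
\end{proof}

When $\E[F^2\mid Z]=1$, and in particular for independent variables, this is the
bound of \cite[Theorem 4.15]{DV} without its assumptions (EGF), (H1) and (H2). The
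term involving $\E[F^2\mid Z]$ is absent from that statement, but in general it
cannot be dropped.

\begin{example}[A Gaussian mixture]
Let $Z$ be uniform on $\{1/2,3/2\}$, and let $\varepsilon_1,\dots,\varepsilon_n$ be
uniform signs, independent of each other and of $Z$. Take
$W_{\{a\}}=X_a=\varepsilon_a\sqrt{Z/n}$ and $F=\sum_aX_a$. The ratios in (H1) and
(H2) are bounded uniformly in $n$, and $\Sigma=5/(4n)$ tends to $0$. Yet $F$
converges in law to $\sqrt Z\,N$, with $N$ standard normal and independent of $Z$,
and this limit is not normal.
\end{example}

\end{document}
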